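# Unbounded motions of robotic arms under a saturated tracking controller with only position measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether retuning the gains, or slowing down the reference, can make the saturated passivity-based tracking controller of van der Veen, Borja, and Scherpen globally convergent for frictionless arms with revolute joints. For any fixed gains, we show that it globally tracks all references with bounded position, velocity, and acceleration if and only if the inertia matrix is constant. Our main result is that such a reference can drive the arm, from a suitable initial state, to unbounded speed. This happens for every choice of gains if the inertia matrix is independent of the base angle and the moment of inertia about the base axis has a nondegenerate critical point. If the base is also decoupled from the other joints, in the gains and in the inertia matrix at that point, the reference can be arbitrarily small and slow, and can converge to a set point. For a single joint with nonconstant inertia, we find the asymptotically exact energy that separates guaranteed tracking of small references from possible runaway.

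## 1 Introduction

Passivity-based control regulates a mechanical system by shaping its energy and then dissipating it. When velocities are not measured, the dissipation can take place in a dynamic extension. A saturated extension of this kind is used in [2, 3], and it regulates fully actuated systems globally. In [1], van der Veen, Borja, and Scherpen add the inertial torque computed along a reference. They state that the resulting controller tracks globally, with no condition on the gains or on the speed of the reference.

Other results on position-feedback tracking carry more restrictions. With bounded inputs, the result of [4] is semi-global, and the global result of [5] relies on viscous friction. Without input bounds, global tracking is obtained in [6] from natural damping and in [7] with an observer. It is reported in [8] for a linear filter whose gains dominate the speed of the reference. These are sufficient conditions, so they do not tell us what happens outside their range. On the negative side, [9] constructs a manipulator that no PID controller with scalar gains regulates globally.

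The extension used in [1] has an unusual feature: its state stays in a fixed bounded set, however fast the arm moves. As a result, a joint that swings through its target loses only a bounded amount of energy per swing. This suggests our question: *can the reference supply more energy than the controller removes, even if it hardly moves?* The main contribution of this work is an affirmative answer. For frictionless arms with revolute joints, the results compare with earlier work as follows.

- The global claim of [1, Proposition 3] holds exactly when the inertia matrix is constant. Otherwise it fails for a sinusoidal reference, whatever the gains (Proposition 1).
- The semi-global property that remains (Proposition 2) has an exact size for one joint with nonconstant inertia. For references of $C^2$ size $\delta\to0$, and with the controller state in its natural invariant interval, the critical energy is asymptotic to $\Gamma/\delta$ with $\Gamma$ explicit (Proposition 3).
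- If the inertia is independent of the base angle and the base inertia has a nondegenerate critical point, every choice of gains admits a bounded reference with an *unbounded* solution (Proposition 4). Unlike the example of [9], which concerns a different controller, the arm need not be specially built. The planar two-link arm qualifies.
- If, in addition, the base is decoupled, no bound on the speed of the reference, of the kind used in [5, 8], restores even boundedness. This covers the elbow manipulator with diagonal gains.

We borrow three classical ideas: the averaged potential of vibrational control [11], the geometric phase of a loop in configuration space [12], and the swing-by-swing construction of a forcing, which goes back to Littlewood [10].

Section 2 states the problem and Section 3 contains the results and proofs. Section 4 applies them to three arms, and Section 5 lists what remains open.

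## 2 Preliminaries and problem formulation

### 2.1 The closed-loop system

Consider a fully actuated system with Hamiltonian $\mathcal T(q,p)+V(q)$, where $q,p\in\mathbb R^n$ and $\mathcal T=\frac12p^\top M^{-1}(q)p$. Its equation of motion is $F[q]+\nabla V(q)=u$, with
$$F[q]:=\frac{d}{dt}\big(M(q)\dot q\big)-\frac12\frac{\partial}{\partial q}\big(\dot q^\top M(q)\dot q\big)=\dot p+\frac{\partial\mathcal T}{\partial q}(q,p).$$
The following assumption, which describes revolute joints, is in force throughout.

**Assumption 1.** $M$ is smooth, positive definite, and $2\pi$-periodic in each $q_i$. The potential $V$ is smooth with bounded gradient.

The *gains* are numbers $\alpha_i,\beta_i>0$ and symmetric positive definite matrices $K,R$. Set
$$\sigma_i(z):=\alpha_i\tanh(\beta_iz_i),\qquad \Phi(z):=\sum_i\frac{\alpha_i}{\beta_i}\ln\cosh(\beta_iz_i).$$
Given a reference $q_d(t)$, the controller of [1] is
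$$u=\nabla V(q)+F[q_d]-\sigma(z),\qquad \dot x=-R\big(\sigma(z)+Kx\big),\qquad z:=q-q_d+x .$$
The closed loop is therefore
$$F[q]-F[q_d]=-\sigma(z),\qquad \dot x=-R\big(\sigma(z)+Kx\big).\tag{1}$$
Since $-RK$ is Hurwitz, $|x(t)|$ is bounded in terms of $|x(0)|$ and the gains alone. The energy
$$E:=\tfrac12\dot q^\top M(q)\dot q+\Phi(z)+\tfrac12x^\top Kx$$
satisfies
$$\dot E=F[q_d]^\top\dot q-\sigma^\top\dot q_d-(\sigma+Kx)^\top R(\sigma+Kx).\tag{2}$$
In particular, solutions exist for all $t\ge0$.

**Definition 1.** Write $\|f\|_{C^k}:=\max_{j\le k}\sup_t|f^{(j)}(t)|$. A smooth reference is *admissible* if $\|q_d\|_{C^2}<\infty$. A solution of (1) *tracks* if $(q-q_d,\dot q-\dot q_d,x)\to0$ as $t\to\infty$.

An admissible reference gives a bounded input. If it is sufficiently $C^2$-close to a constant, the input respects any limits larger than $\alpha_i+\sup|\partial V/\partial q_i|$.

**Problem setting.** For fixed gains, determine:

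- **Q1** whether all solutions track all admissible references;
- **Q2** whether all solutions are at least bounded when the reference is small and slow.

**Remark 1.** In [1], the desired dynamics are written with the inertia factor and the gyroscopic matrix evaluated at the actual state, whereas the feedforward input evaluates them on the reference. The error system studied there omits the resulting mismatch. We work directly with (1).

### 2.2 Reduction by the base angle

The next two assumptions are needed only for Proposition 4. Write $q=(\theta,y)$, with *base angle* $\theta=q_1$ and *posture* $y\in\mathbb R^{n-1}$.

**Assumption 2.** We have $n\ge2$, $M$ does not depend on $\theta$, and $m(y):=M_{11}(y)$ has a nondegenerate critical point $y_*$.

**Assumption 3.** $M_{j1}(y_*)=K_{j1}=R_{j1}=0$ for $j=2,\dots,n$.

Independence of $\theta$ holds for every serial arm with a fixed base. It allows us to write the kinetic energy as
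$$\tfrac12m(y)\big(\dot\theta+a(y)^\top\dot y\big)^2+\tfrac12\dot y^\top S(y)\dot y,$$
where $a=(M_{21},\dots,M_{n1})^\top/m$ and $S$ is positive definite. Let $\mu:=m(\dot\theta+a^\top\dot y)$ be the base momentum, let $U:=1/(2m)$, and let $F_S$ be defined like $F$ with $S$ in place of $M$. Direct differentiation gives Routh's formula $F[q]=(\dot\mu,\mathcal G[y,\mu])$, where
$$\mathcal G[y,\mu]:=F_S[y]+\dot\mu\,a(y)+\mu\big(Da-Da^\top\big)\dot y+\mu^2\nabla U(y).\tag{3}$$

### 2.3 Averaging

We use the first-order averaging theorem [13, Chapter 2] in the following form.

**Lemma 1.** Let $Y(\tau,\xi,\epsilon)$ be smooth and $2\pi$-periodic in $\tau$, and let $\bar Y(\xi)$ be the mean of $Y(\cdot,\xi,0)$. Suppose that the solutions of $\dot\xi=\bar Y(\xi)$ starting in a compact set $D$ exist on $[0,1]$. As $\omega\to\infty$, the solutions of $\dot\xi=Y(\omega t,\xi,1/\omega)$ with the same initial states converge to them, uniformly on $[0,1]\times D$.

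## 3 Closed-loop analysis

We begin with a robustness estimate for the regulator. We then answer Q1, and treat Q2 first for one joint and then for several. The letters $c,C$ denote positive constants that depend only on the arm and the gains.

### 3.1 Integrable disturbances

Let $y\in\mathbb R^l$ with $1\le l\le n$, and let the subscript $y$ select the last $l$ components of a vector in $\mathbb R^n$. For a smooth periodic inertia matrix $S(y)$, consider
$$F_S[y]=-\sigma_y(y+x_y),\qquad \dot x=-R\big((0,\sigma_y(y+x_y))+Kx\big).\tag{4}$$
Write this as $\dot\zeta=X(\zeta)$, with $\zeta=(y,\dot y,x)$. For $l=n$, it is (1) with $q_d\equiv0$.

**Lemma 2.** The origin of (4) is globally asymptotically stable. For each $r>0$ there is $c_r$ with the following property. If $\dot\zeta=X(\zeta)+d(t)$ on $[t_0,t_1]$ and $|\zeta(t_0)|+\|d\|_{L^1}\le r$, then
$$\|\zeta\|_{L^\infty}+\|\zeta\|_{L^1}\le c_r\big(|\zeta(t_0)|+\|d\|_{L^1}\big).$$

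*Proof.* The energy $E_S=\frac12\dot y^\top S\dot y+\Phi(0,y+x_y)+\frac12x^\top Kx$ is positive definite and proper. Its derivative along (4) is $-\dot x^\top R^{-1}\dot x$. If $\dot x\equiv0$, then $\sigma_y$ is constant, so $y$ is constant. Then $\sigma_y=0$, which forces $x=0$ and $y=0$. LaSalle's principle gives global asymptotic stability. The same argument applies to the linearization, so $DX(0)$ is Hurwitz.

Consequently, uniformly for $\zeta$ in a compact set, the flow $\varphi_t$ of $X$ satisfies $|D\varphi_t(\zeta)|=O(e^{-\lambda t})$ and $|\varphi_t(\zeta)|=O(e^{-\lambda t}|\zeta|)$ for some $\lambda>0$.

Since $|\nabla E_S|\le C(1+E_S)$, a disturbed solution satisfies $\frac{d}{dt}\ln(1+E_S)\le C|d|$. It therefore stays in a compact set determined by $r$. Both bounds now follow from Alekseev's variation-of-constants formula
$$\zeta(t)=\varphi_{t-t_0}(\zeta(t_0))+\int_{t_0}^tD\varphi_{t-\tau}(\zeta(\tau))\,d(\tau)\,d\tau.\qquad\blacksquare$$

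### 3.2 Global and semi-global tracking

**Proposition 1.** Fix any gains.

**(i)** If $M$ is constant, the zero tracking error is globally uniformly asymptotically stable for every admissible reference.

**(ii)** If $M$ is not constant, there are a sinusoidal reference and a nonempty open set of initial states whose solutions do not track.

*Proof.* In case (i), the error satisfies the autonomous system (4) with $S=M$, so Lemma 2 applies.

For (ii), choose $P\in\mathbb R^n$ such that $W(q):=\frac14P^\top M^{-1}(q)P$ is nonconstant. Let $q_*$ be a maximizer of $W$, and let $\bar q$ be a point that is not. After scaling $P$,
$$W(\bar q)+\Phi(\bar q-q_*)<W(q_*).\tag{5}$$
Take $q_d=q_*+\omega^{-1}M^{-1}(q_*)P\sin\omega t$. Its momentum is $p_d:=M(q_d)\dot q_d=P\cos\omega t+O(1/\omega)$. With $\tilde p:=p-p_d$, the mechanical part of (1) becomes
$$\dot q=M^{-1}(q)(\tilde p+p_d),\qquad \dot{\tilde p}=-\frac{\partial\mathcal T}{\partial q}(q,\tilde p+p_d)+\frac{\partial\mathcal T}{\partial q}(q_d,p_d)-\sigma(z).$$
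Since $\nabla W(q_*)=0$, the averaged system is
$$\dot q=M^{-1}\tilde p,\qquad \dot{\tilde p}=-\frac{\partial\mathcal T}{\partial q}(q,\tilde p)-\nabla W-\sigma,\qquad \dot x=-R(\sigma+Kx),$$
with $\sigma=\sigma(q-q_*+x)$. Along it, the proper function
$$\bar E=\mathcal T(q,\tilde p)+W(q)+\Phi(q-q_*+x)+\tfrac12x^\top Kx$$
has derivative $-\dot x^\top R^{-1}\dot x$. If $\bar E$ is constant on $[0,1]$, then $x$, $\sigma$, and $q$ are constant, and the solution rests at a critical point of $\bar E$.

By Sard's theorem, $\bar E$ has a regular value $e$ strictly between the two sides of (5). The compact set $D=\{\bar E\le e\}$ has nonempty interior and does not contain $(q_*,0,0)$. The averaged time-one map sends $D$ into a compact subset of $\{\bar E<e\}$.

By Lemma 1, for large $\omega\in2\pi\mathbb N$ the true time-one map sends $D$ into $D$. A solution starting in $D$ thus lies in $D$ at every integer time, and so it does not track. ∎

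The next statement is of a standard type, and we need it in Section 3.3.

**Proposition 2.** For any gains, $q_*\in\mathbb R^n$, and $r>0$, there is $\delta>0$ with the following property. If $\|q_d-q_*\|_{C^2}\le\delta$, every solution with $E(t_0)\le r$ at some time $t_0$ tracks.

*Proof.* The error $\zeta=(q-q_d,\dot q-\dot q_d,x)$ obeys an equation that depends smoothly on $(q_d,\dot q_d,\ddot q_d)$ and always has $\zeta=0$ as an equilibrium. Hence $\dot\zeta=X(\zeta)+d$, with $X$ of the form (4) and $|d|=O(\delta|\zeta|)$ on compact sets.

As long as $\|d\|_{L^1(t_0,t)}\le1$, Lemma 2 bounds $\zeta$ in $L^\infty$ and $L^1$, independently of $\delta\le1$. This gives $\|d\|_{L^1(t_0,t)}\le\frac12$ for small $\delta$, so the bounds hold for all time. Since $\zeta\in L^1$ and $\dot\zeta$ is bounded, $\zeta\to0$. ∎

### 3.3 The critical energy of a single joint

Let $n=1$ and let $M=m(q)$ be nonconstant, as in a slider-crank mechanism. The interval $|x|\le\alpha/K$ is invariant. For a set point $q_*$, define
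$$\kappa:=\min_{\lambda\in\mathbb R}\frac1{2\pi}\int_0^{2\pi}\big|1-\lambda\sqrt{m(q)}\big|\,dq>0,\qquad \Gamma:=\frac{\alpha^3}{K\,m(q_*)\,\kappa}.$$

**Proposition 3.** For each $\varepsilon\in(0,1)$ and all sufficiently small $\delta>0$, the following holds. Take any initial state with $|x(0)|\le\alpha/K$, and let $E_0$ be its energy computed with $q_d=q_*$.

**(i)** If $E_0\le(1-\varepsilon)\Gamma/\delta$, the solution tracks for every reference with $\|q_d-q_*\|_{C^2}\le\delta$.

**(ii)** If $E_0\ge(1+\varepsilon)\Gamma/\delta$, there is such a reference for which $E(t)\to\infty$.

*Proof.* Take $q_*=0$ and put $m_0=m(0)$, $f=F[q_d]$, and $w=\sqrt{m(q)}\,\dot q$. Then
$$f=m_0\ddot q_d+O(\delta^2),\qquad \dot w=(f-\sigma)/\sqrt{m(q)}.$$
Here $o(1)$ refers to $\delta\to0$ and $E\to\infty$, uniformly in the reference.

*Energy balance.* We always have $|\dot w|\le C$, and $\operatorname{sign}(q)\dot w\le-c$ outside a fixed interval of values of $q$. Thus a state of large energy $E$ reaches the next zero of $q$ in time $O(\sqrt E)$. By (2), its energy changes on the way by $O(\delta E+\sqrt E)=o(E)$.

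Call the motion between consecutive zeros a *swing*. Let $s$ be the sign of $q$ on it, and measure time from its start. A swing has one turning point and covers the distance $(2+o(1))E/\alpha$.

The difference $\sigma-s\alpha$ decays exponentially in $|q|$, and $|\dot q|\ge c\sqrt E$ for $|q|\le E/(2\alpha)$. Hence $\int|\sigma-s\alpha|\,dt=O(E^{-1/2})$. It follows that $\int\sigma\dot q_d\,dt=O(\delta)$. Solving the linear equation for $x$, we also find that $x$ ends at $-s\alpha/K+o(1)$, and that
$$\sigma+Kx=e^{-RKt}\big(Kx(0)+s\alpha\big)+o(1)\quad\text{in }L^2 .$$
The dissipated energy is therefore $(Kx(0)+s\alpha)^2/(2K)+o(1)$. If the swing is preceded by another one, then $x(0)=s\alpha/K+o(1)$, and so
$$\Delta E=\int f\dot q\,dt-\frac{2\alpha^2}{K}+o(1).\tag{6}$$
For a first swing, (6) holds with $\ge$.

*Proof of (i).* Let $\lambda$ attain $\kappa$, and suppose $E\le\Gamma/\delta$. Then
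$$\int f\dot q\,dt=m_0\int\ddot q_d\big(1-\lambda\sqrt m\big)\dot q\,dt+\lambda m_0\int\ddot q_d\,w\,dt+O(\delta^2E).$$
Integration by parts bounds the second integral by $O(\delta\sqrt E)=o(1)$. The first term is at most $m_0\delta\kappa(2+o(1))E/\alpha$. Hence
$$\Delta E\le\frac{2\alpha^2}{K}\Big(\frac{\delta E}{\Gamma}-1\Big)+o(1).$$
So there is $E_1$, independent of small $\delta$, such that each swing after the first loses a fixed amount of energy while $E_1\le E\le(1-\varepsilon/2)\Gamma/\delta$. The motion up to the end of the first swing changes $E$ by $o(1/\delta)$. Thus $E\le E_1$ at some time, and Proposition 2 applies.

*Proof of (ii).* Let $\xi(q)=\int_0^q\sqrt m$, with inverse $Q$, and let $\ell=\xi(2\pi)$. Then $\dot\xi=w$. The function $Q'$ is $\ell$-periodic, and its distance from the constants in $L^1(0,\ell)$ is $2\pi\kappa$. By duality and mollification, there is a smooth $\ell$-periodic $\phi$ with zero mean such that
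$$\max|\phi|<1,\qquad \int_0^\ell\phi\,Q'>(1-\varepsilon/4)\,2\pi\kappa .$$
Multiply a periodic second primitive of $\phi$ by a cutoff whose two transitions are slow and of fixed length. For a large integer $N$, this gives a smooth $\psi$ supported in $(0,N\ell)$ with
$$|\psi''|\le1,\qquad \int\psi''Q'>(1-\varepsilon/4)\,2\pi\kappa(N+1).$$

Fix a large $w_*$. The reference is zero except during pulses. A pulse starts whenever none is active and $q$ passes through $2\pi\mathbb Z$ with $w=w_0$, $|w_0|\ge w_*$. For $0\le t\le N\ell/|w_0|$, measured from that instant, set
$$q_d=\frac{\delta\,\psi(w_0t)}{w_0^2}\quad\text{if }w_0>0,\qquad q_d=-\frac{\delta\,\psi(N\ell+w_0t)}{w_0^2}\quad\text{if }w_0<0 .$$
This reference is smooth, and $\|q_d\|_{C^2}\le\delta$ for large $w_*$.

During a pulse, $w=w_0+O(1/|w_0|)$ and $\xi=w_0t+O(w_0^{-2})$ modulo $\ell$. The pulse therefore does the work $m_0\delta\big(\int\psi''Q'+O(w_*^{-2})\big)$. While $|w|\ge w_*$, pulses start at most $N+1$ revolutions apart. The distance covered with $|w|<w_*$ is $O(w_*^2)$ per swing. Consequently, for $w_*$ large enough,
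$$\Delta E\ge\frac{2\alpha^2}{K}\Big(\big(1-\tfrac\varepsilon4+o(1)\big)\frac{\delta E}{\Gamma}-1\Big)+o(1).$$
For $\delta E/\Gamma\ge1+\varepsilon/2$, the right-hand side is bounded below by a positive constant. This condition holds at the first zero of $q$, so $E(t)\to\infty$. ∎

**Remark 2.** The constant $\Gamma$ does not depend on $\beta$ or on the damping gain $R$. The loss $2\alpha^2/K$ in (6) is the cost of moving $x$ from one end of its interval to the other, and $R$ only sets how quickly this happens.

### 3.4 Unbounded motions of arms with several joints

The pulses above have high frequency. With a second joint, energy can instead be supplied by slow motions. The following proposition is our main result.

**Proposition 4.** Let Assumptions 1 and 2 hold, and fix any gains.

**(i)** There are an admissible reference and a solution of (1) such that $E(t)\to\infty$ and both $q_1$ and $\dot q_1$ are unbounded.

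**(ii)** Suppose that Assumption 3 also holds. Let $q_*=(\theta_*,y_*)$ with $\theta_*\in\mathbb R$, let $\delta>0$, and let $k\ge2$. Then the reference in (i) can be chosen so that $\|q_d-q_*\|_{C^k}\le\delta$, and so that $q_d-q_*$ and all its derivatives tend to zero.

*Proof.* Translate so that $y_*=0$ and $\theta_*=0$. Put $m_0=m(0)$, $a_0=a(0)$, and $A=\nabla^2U(0)$. By Assumption 2, $\nabla U(0)=0$ and $A$ is invertible.

Instead of prescribing $q_d=(\theta_d,y_d)$, we prescribe two smooth signals: the posture $y(t)$ of the *arm* and the base momentum $\mu_d(t)$ of the *reference*. With $\tilde\mu:=\mu-\mu_d$, system (1) reads
$$\dot{\tilde\mu}=-\sigma_1,\qquad \dot\theta=\frac{\mu}{m(y)}-a(y)^\top\dot y,\tag{7}$$
$$\dot\theta_d=\frac{\mu_d}{m(y_d)}-a(y_d)^\top\dot y_d,\qquad \mathcal G[y_d,\mu_d]=\mathcal G[y,\mu]+\sigma_y,\qquad \dot x=-R(\sigma+Kx).\tag{8}$$
Since $\dot\mu=\dot\mu_d-\sigma_1$, this is a smooth differential equation for $(\theta,\tilde\mu,\theta_d,\zeta)$, where $\zeta:=(y_d,\dot y_d,x)$. It has no finite escape, because $\mu$, $x$, and $F[q_d]$ are bounded on bounded intervals. Each of its solutions provides a smooth reference together with a solution of (1).

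For $s=\pm1$, let
$$x^s:=-s\alpha_1K^{-1}e_1,\qquad y^s:=(x^s)_y,\qquad \zeta^s:=(y^s,0,x^s).$$
On an interval where $\mu_d\equiv0$, the variables $(y_d-y^s,\dot y_d,x^s-x)$ satisfy (4) with an additive disturbance $d$, and
$$|d|\le C\big(|\mathcal G[y,\mu]|+|y|+|\sigma_1-s\alpha_1|\big),\qquad |\dot\theta_d|\le C|\zeta-\zeta^s|.\tag{9}$$

*Step 1: signals for one swing.* A *launch* with sign $s$ and momentum $v>0$ is a state with
$$\theta=0,\quad \mu=sv,\quad y=\dot y=0,\quad \mu_d=0,\quad |\theta_d|+|\zeta|\le B,$$
where $B$ is fixed in Step 3. For all large $v$, we will arrange that the next zero $t_f$ of $\theta$ is a launch with sign $-s$ and a momentum $v_+$ such that
$$v_+^2\ge v^2+2m_0.\tag{10}$$

Let the launch occur at $t=0$, and set
$$t_c=\frac v{\alpha_1},\qquad \hat\mu=s(v-\alpha_1t),\qquad \hat\theta=\frac s{m_0}\Big(vt-\frac{\alpha_1t^2}2\Big),\qquad \rho=1+|t-t_c| .$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$ and derivatives bounded independently of $v$. It vanishes outside $[0,2t_c]$ and within distance $1$ of the times $0,t_c,2t_c$. It equals $1$ at the points of $[0,2t_c]$ whose distance from these times is at least $2$. We prescribe
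$$y(t)=\frac{A^{-1}\nu(t)}{\hat\mu(t)^2},\qquad \nu(t)=s\alpha_1a_0\chi(t)+g(t-t_0),\qquad \mu_d(t)=\mu^\sharp(t-t_0),\tag{11}$$
with $y=0$ near $t_c$.

Here $t_0\in[t_c/4,t_c/2]$, and the *maneuver* $(g,\mu^\sharp)$ is supported in $(0,T)$. It is taken from a family that is bounded in every $C^j$ norm and is fixed, together with $T$, before $v$ is chosen. We call $[t_0,t_0+T]$ the *window*. Constants in $O(\cdot)$ may depend on this family and on $B$, whereas $c$ and $C$ do not.

In Steps 2–4 we work on the largest initial interval on which
$$s\theta\ge0,\qquad t\le2t_c+1,\qquad |\tilde\mu-\hat\mu|\le1,\qquad |\theta_d|\le\sqrt v .\tag{12}$$
We show that the last three inequalities remain strict, so this interval ends at $t_f$.

*Step 2: motion of the base.* Outside the window, (11) gives $|y|+|\dot y|+|\ddot y|\le C\rho^{-2}$. Inside it, $y$ and all its derivatives are $O(v^{-2})$. Since $\nabla m(0)=0$, equation (7) becomes
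$$\dot\theta=\frac{\tilde\mu+\mu_d}{m_0}+h,\tag{13}$$
where $|h|\le C\rho^{-2}$ outside the window and $h=O(v^{-2})$ inside it.

In particular, $\dot\theta=\hat\mu/m_0+O(1)$. Thus $|\dot\theta|\ge cv$ on the *outer intervals* $t\le t_c/4$ and $t\ge3t_c/2$, while $s\theta\ge cv^2$ between them. Let $b$ be the supremum of $|\theta_d-x_1|$ on the outer intervals. There,
$$|\sigma_1-s\alpha_1|\le2\alpha_1\min\{1,e^{-2\beta_1(|\theta|-b)}\}.$$
Between the outer intervals this difference is exponentially small in $v^2$. Changing the variable of integration from $t$ to $\theta$ on each outer interval, we obtain
$$\int|\sigma_1-s\alpha_1|\,dt\le\frac{C(1+b)}v.\tag{14}$$
By (12), $b=O(\sqrt v)$, so $\tilde\mu=\hat\mu+O(v^{-1/2})$. Then (13) gives $\theta=\hat\theta+O(\sqrt v)$. The second and third inequalities of (12) are therefore strict. Provided the fourth persists, $t_f=2t_c+O(v^{-1/2})$.

*Step 3: the reference outside the window.* There, $\mu=\tilde\mu$ and $|\dot y|\le C(|\dot\chi|\rho^{-2}+\rho^{-3})$. Expanding $\nabla U$ at zero in (3) gives
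$$\big|\mathcal G[y,\mu]-a_0(s\alpha_1\chi-\sigma_1)\big|\le C\big(|\dot\chi|+\rho^{-2}+|\tilde\mu-\hat\mu|\rho^{-1}\big).\tag{15}$$
The last term has integral $O(v^{-1/2}\ln v)$, and $\chi\ne1$ only on a set of bounded measure. By (9) and (14), for large $v$ we have $\|d\|_{L^1}\le C_0$ outside the window, with $C_0$ depending only on the arm and the gains.

Lemma 2 and (9) now provide two constants, which also depend only on the arm and the gains.

- $B$ bounds $|\theta_d|+|\zeta|$ on any interval outside the window at whose start $(\theta_d,\zeta)$ is within distance $1$ of $(0,\zeta^s)$.
- $B_1$ bounds $|\theta_d|+|\zeta|$ and $\|\zeta-\zeta^s\|_{L^1}$ between a launch and the window.

Apply the second bound to the motion with no maneuver on $[0,t_c/2]$. It yields a time $t_0\in[t_c/4,t_c/2]$ with
$$|\zeta(t_0)-\zeta^s|\le C/v,\qquad |\theta_d(t_0)|\le B_1 .$$
We start the window at this time.

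*Step 4: the maneuver.* Choose a posture $\bar y$ with $m(\bar y)\ne m(y^s)$. Consider the following loop based at $(0,y^s)$:

1. Change the posture to $\bar y$ with the base fixed.
2. Rotate the base by an angle $\gamma$.
3. Return to $y^s$ along the same posture path.
4. Rotate the base back.

The two posture changes contribute opposite amounts to the time integral of the base momentum. Over the loop, this integral therefore equals
$$\oint m\,(d\theta+a^\top dy)=\big(m(\bar y)-m(y^s)\big)\gamma .\tag{16}$$
Choose $\gamma\ne0$ so that (16) has sign $s$.

Let $q^\sharp=(\theta^\sharp,y^\sharp)$ be a smooth path that initially rests at $(\theta_d(t_0),y^s)$. It rotates the base to $0$, traverses the loop $N$ times, and then rests. Let $\mu^\sharp$ be its base momentum. The initial rotation contributes at most $CB_1$ in absolute value to $\int\mu^\sharp dt$. Hence, given any $\Lambda$, we can fix $N$ so that
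$$s\int\mu^\sharp\,dt\ge\Lambda.\tag{17}$$

Let $x^\sharp$ start at $x^s$ and solve
$$\dot x^\sharp=-R\big((s\alpha_1,\sigma_y(x^\sharp_y-y^\sharp))+Kx^\sharp\big).$$
Once $q^\sharp$ rests, this is a gradient flow of a strongly convex function with minimizer $x^s$. Thus $x^\sharp\to x^s$. Define
$$g:=\mathcal G[y^\sharp,\mu^\sharp]-a_0\dot\mu^\sharp-\chi_0\,\sigma_y(x^\sharp_y-y^\sharp),$$
where the cutoff $\chi_0$ equals $1$ on $[0,T-1]$ and vanishes near $T$. These maneuvers form a compact family, parametrized by $s$ and $\theta_d(t_0)\in[-B_1,B_1]$.

In the window, $|\hat\mu|\ge cv$ and $s\theta\ge cv^2$. So $\sigma_1-s\alpha_1$ is exponentially small, and (3) and (11) give
$$\mathcal G[y,\mu]=g+a_0\dot\mu^\sharp+O(1/v).$$
Write (7)–(8) in the variables $\theta_d$, $\zeta$, $\tilde\mu-\hat\mu$, and the increment of $\theta-\hat\theta$ since $t_0$. As $v\to\infty$, the right-hand sides converge with all derivatives on bounded sets. The limit of (8) is obtained by setting $y=0$, $\sigma_1=s\alpha_1$, and $\mathcal G[y,\mu]=g+a_0\dot\mu^\sharp$.

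By the definition of $g$, the pair $(q^\sharp,x^\sharp)$ solves the limit system exactly on $[0,T-1]$. On $[T-1,T]$, its defect tends to zero with all derivatives as $T\to\infty$. Given $\eta\in(0,1]$ and $k$, we first take $T$ large and then $v$ large. Smooth dependence of solutions on parameters then gives
$$\|q_d(t_0+\cdot)-q^\sharp\|_{C^k[0,T]}\le\eta,\qquad |\theta_d|+|\zeta-\zeta^s|\le\eta\ \text{ at }t_0+T.\tag{18}$$

Together with Step 3, this bounds $\theta_d$ independently of $v$, so the last inequality of (12) is strict. Moreover, $y$ and $\mu_d$ vanish near $t_f$, and the state at $t_f$ is a launch with sign $-s$.

*Step 5: energy gain.* Let $\mathcal E:=\tilde\mu^2/(2m_0)+s\alpha_1\theta$. By (7) and (13),
$$\dot{\mathcal E}=(s\alpha_1-\sigma_1)\frac{\tilde\mu}{m_0}+\frac{s\alpha_1}{m_0}\mu_d+s\alpha_1h .$$
The outer intervals do not overlap the window, so Step 3 gives $b\le C$. By (14) and $|\tilde\mu|\le2v$, the integral of the first term is at most $C$ in absolute value. The same holds for the third term. Hence (17) gives
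$$\frac{v_+^2-v^2}{2m_0}\ge\frac{\alpha_1\Lambda}{m_0}-C .$$
Since $C$ is independent of the maneuver, we may fix $\Lambda$ so that (10) holds. The constants are thus chosen in the order $C_0,B,B_1,\Lambda,N,T$, and finally the lower bound on $v$.

Start from a launch with $\theta_d=0$, $\zeta=0$, and large $v$, and iterate. The prescribed signals vanish near each launch, so they join smoothly. The momenta $v$ tend to infinity, and so do the amplitudes of the swings. The quantities $\theta_d,\zeta,\mu_d,\dot\mu_d$, and $\mathcal G[y,\mu]$ are bounded uniformly over all swings. Thus $q_d$, $\dot q_d$, and $F[q_d]$ are bounded, and the reference is admissible. Finally, Step 2 shows that $E\ge cv^2$ throughout each swing. This proves (i).

*Step 6: small and slow references.* Under Assumption 3, we have $a_0=0$ and $y^s=0$. Outside the windows, $y\equiv0$ and $\mathcal G[y,\mu]\equiv0$. Since the gains are decoupled, $(y_d,\dot y_d,-x_y)$ then satisfies (4) in dimension $n-1$ with no disturbance, even across a launch.

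Suppose that a window ends with tolerance $\eta$ in (18). By Lemma 2 and the first equation of (8), $(\theta_d,y_d,\dot y_d,x_y)$ has size at most $C\eta$ until the next window. There, the derivatives of $q_d$ are smooth functions of $(y_d,\dot y_d,x_y)$ that vanish at zero. So the $C^k$ norm of $q_d$ is at most $C_k\eta$ between windows.

The critical point is nondegenerate, so $\bar y$ can be taken arbitrarily close to $0$. Take $\bar y$, $\gamma$, and $\eta$ small, and traverse the path slowly. Then $\|q^\sharp\|_{C^k}\le\delta/2$. This increases $N$, $T$, and the lower bound on $v$, but (17) can still be met. By (18), $\|q_d\|_{C^k}\le\delta$.

To obtain convergence, prepare such maneuvers for each pair $(\delta/j,k+j)$, $j\ge1$. Let those of level $j$ end within the tolerance required by both levels $j$ and $j+1$. Use level $j$ at least once, and continue until $v$ exceeds the lower bound for level $j+1$. By (10), this takes finitely many swings. The resulting reference tends to zero with all its derivatives. ∎

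**Remark 3.** The mechanism is easiest to see when $y_*$ maximizes $m$. While the base spins fast, centrifugal forces keep the arm stretched, so it does not fold with the reference. The feedforward torque on the base is then computed for the wrong inertia. Each loop returns the reference to its starting point, but moves the arm outward by the amount (16) divided by $m_0$. Longer swings leave time for more loops, whereas the energy that the base loses per swing stays bounded.

## 4 Application to three arms

### 4.1 Planar two-link arm

For this arm, $M$ depends only on $q_2$, and $M_{11}=c_1+c_2\cos q_2$. Here $c_2\ne0$ unless the second link is balanced about the elbow. Assumption 2 then holds at $q_2=0$. By Proposition 4(i), no choice of gains keeps all solutions bounded for all admissible references.

### 4.2 Elbow manipulator

Consider a vertical base of inertia $I>0$ carrying two links in a vertical plane through its axis. The links have lengths $l_1,l_2$ and point masses $m_1,m_2$ at their ends. Then $M_{12}=M_{13}=0$ and
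$$M_{11}=I+m_1l_1^2\cos^2q_2+m_2\big(l_1\cos q_2+l_2\cos(q_2+q_3)\big)^2 .$$
At the stretched posture $q_2=q_3=0$, the gradient of $M_{11}$ vanishes and its quadratic part is
$$-\big(m_1l_1^2+m_2l_1(l_1+l_2)\big)q_2^2-m_2l_2(l_1+l_2)(q_2+q_3)^2,$$
which is negative definite. Assumptions 2 and 3 therefore hold for all diagonal gains.

By Lemma 2, the constant reference $q_*=0$ attracts every solution. By Proposition 4(ii), some references that are arbitrarily $C^k$-close to it, and that converge to it, admit solutions of unbounded speed.

### 4.3 The PERA model

The three-joint model of the Philips Experimental Robot Arm in [1] has nonconstant inertia. With the parameters listed there and $P=e_1$,
$$W(q)=\frac{1}{4\,(0.034+0.41936\sin^2q_1)} .$$
Both sets of gains in [1] have $\alpha_1=11$. For $q_*=0$ and $\bar q=0.3\,e_1$, we find $W(q_*)-W(\bar q)>3.8$ and $\Phi(\bar q)\le3.3$, so (5) holds. Hence
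$$q_d(t)=\frac{\sin\omega t}{0.034\,\omega}\,(1,0,-1)^\top$$
is not globally tracked for large $\omega\in2\pi\mathbb N$. This reference requires a torque of order $\omega$, beyond the motor limits. It contradicts the general claim in [1], but not the experiments reported there.

## 5 Concluding remarks and future work

For frictionless arms with revolute joints, the controller of [1] tracks all admissible references globally only when the inertia is constant. Under Assumption 2, no tuning guarantees bounded solutions. If Assumption 3 holds as well, making the reference small and slow does not guarantee them either. For a single joint with nonconstant inertia and references of size $\delta\to0$, the guarantee ends at an energy asymptotic to $\Gamma/\delta$.

The references in Propositions 3(ii) and 4 are tailored to one initial state of large energy, and we do not claim that they can be periodic. Whether a small periodic reference can produce unbounded motion remains open. The boundedness theorem of [14] for the related equation $\ddot x+\operatorname{sign}x=\epsilon p(t)$ suggests that the answer may depend on the number of joints. Two further questions are whether Assumption 3 can be weakened, and what the critical energy is for $n\ge2$.
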